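# ONE CODE FOR EVERY EXPERIMENT: THE CAPACITY FRONTIER OF EVIDENCE-BLIND REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At equal capacity, the best frozen representation for adaptation depends on the evidence available at deployment. We ask how much additional capacity removes this dependence. In the quadratic debt–motion geometry with $d$ task parameters, we show that one deterministic code of $(2d-1)b+2\log_2(d+1)$ bits is at least as valuable as every $b$-bit code under every task-only experiment. The bound does not depend on the history distribution, the action dimension, or the curvature, and its factor $2d$ is asymptotically necessary. We also determine the entire tradeoff below this threshold. For $0<c<2$, the largest fraction of evidence-specific value that $cdb$ bits can guarantee tends to $c-c^2/4$ as $d\to\infty$, uniformly in $b$. A budget of one code per task parameter therefore guarantees three quarters of the value. The best guaranteed debt ratio tends to $1/(c-1)$ for $1<c<2$ and diverges for $c\le1$. For scalar actions, the price of matching every code falls to $db+O(d)$ bits.

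## 1 INTRODUCTION

An encoder is often frozen before anyone knows which measurements deployment will provide. Anonymous (2027) shows why this matters for control. The adaptation value of a code $\phi$ under evidence $Y$ is $\operatorname{tr}(\Lambda_\phi R_Y)$, where $\Lambda_\phi$ records the action responses that the code can execute and $R_Y$ records the task variation that the evidence resolves. Two codes of equal capacity can exchange ranks when the evidence changes, so that work selects the code and the evidence together. A designer who cannot do so has another resource: a larger code. How large must it be before no small code can beat it under any evidence?

Counting dimensions suggests storing one small code for each of the $d$ task parameters. The direct version of this plan fails. Let $B_1,B_2,B_3$ be independent fair signs, and let the reward under shift $\delta\in\mathbb R^2$ be

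$$-\big\|a-(\delta_1B_1,\ \delta_2B_2,\ 0.9(\delta_1+\delta_2)B_3)\big\|^2 .$$

Among the three signs, $B_j$ is worth most along axis $j$. Yet at $\delta=(1,1)$ the pair $(B_1,B_2)$ gains $2$ over the nominal action, while $B_3$ alone gains $3.24$. In general, each of infinitely many directions can have its own best code. The values of codes also fail to add, because different symbols can enable overlapping responses.

Our central result is that *ignorance of the evidence costs twice the dimension count*. A factor of about $2d$ in capacity always suffices to match every small code without loss, and no smaller multiple of $d$ suffices in general. Below the threshold, the guaranteed value follows a parabola. Achievability rests on a column-selection inequality in which that parabola arises from counting subsets. The converse uses history-dependent curvature to force an arbitrary encoder to behave like a selector of vectors from a prescribed list.

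## 2 Codes and Evidence-Blind Value

We use the quadratic model of Anonymous (2027). A *problem* has a history $W$, a square-integrable response $J(W)\in\mathbb R^{m\times d}$, and a curvature $H(W)$ whose eigenvalues lie in a compact subset of $(0,\infty)$. Its action values are

$$Q_\delta(W,a)=q_\delta(W)-\tfrac12\|a-a_0-J(W)\delta\|_{H(W)}^2,\qquad a\in\mathbb R^m .$$

A fixed finite-valued nominal code $C_0(W)$ determines $a_0$ and is given to every controller. A *code* $\phi$ outputs $C=(C_0,Z)$, where the symbol $Z$ is a possibly randomized function of $W$. It is a *$b$-bit code* if $Z$ takes at most $2^b$ values.

Give actions the inner product $\langle f,g\rangle=\frac12\mathbb E[f^\top Hg]$ and put $L_\phi=\mathbb E[H\mid C]^{-1}\mathbb E[HJ\mid C]$. Then $L_\phi u$ is the orthogonal projection of $Ju$ onto the $C$-measurable actions. Total sensitivity, executable motion, and representation debt are the symmetric matrices with

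$$u^\top\Omega u=\|Ju\|^2,\qquad u^\top\Lambda_\phi u=\|L_\phi u\|^2,\qquad u^\top\Gamma_\phi u=\|Ju-L_\phi u\|^2. \tag{1}$$

They satisfy $\Omega=\Gamma_\phi+\Lambda_\phi$.

Let the task $\vartheta$ be centered with covariance $\Sigma$. Let $Y$ be task-only evidence, meaning $W\perp(\vartheta,Y)$, and put $R_Y=\operatorname{Cov}(\mathbb E[\vartheta\mid Y])$. Proposition 4 of Anonymous (2027) gives the Bayes regret

$$\mathcal B_\phi(Y)=\operatorname{tr}(\Omega\Sigma)-\operatorname{tr}(\Lambda_\phi R_Y)=\operatorname{tr}[\Omega(\Sigma-R_Y)]+\operatorname{tr}(\Gamma_\phi R_Y). \tag{2}$$

**Definition 1** (Evidence-blind guarantees). *Fix an integer $b\ge1$. A code $\chi$ has* retention $\rho$ *if $\Lambda_\chi\succeq\rho\Lambda_\phi$ for every $b$-bit code $\phi$. It has* debt ratio $\gamma$ *if $\Gamma_\chi\preceq\gamma\Gamma_\phi$ for every such $\phi$. It is* $b$-universal *if it has retention $1$, or equivalently debt ratio $1$.*

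Retention $\rho$ says that, under every experiment, $\chi$ recovers a fraction $\rho$ of the value of the best $b$-bit code designed for that experiment. The matrix inequality is also necessary for this. Indeed, if $\vartheta\sim N(0,\Sigma)$ with $\Sigma\succ0$, the evidence $Y=u^\top\Sigma^{-1}\vartheta$ makes $R_Y$ a positive multiple of $uu^\top$. By (2), a debt ratio $\gamma\ge1$ gives $\mathcal B_\chi(Y)\le\gamma\mathcal B_\phi(Y)$.

## 3 One Code for Every Experiment

For integers $1\le r\le2d-1$, define

$$\rho_{r,d}=\frac rd-\frac{\lfloor r^2/4\rfloor}{d^2}=1-\Big(1-\frac{\lfloor r/2\rfloor}d\Big)\Big(1-\frac{\lceil r/2\rceil}d\Big)\in(0,1].$$

If also $r\ge d$, define $\gamma_{r,d}=d/(r-d+1)\ge1$. Both quantities equal one at $r=2d-1$.

**Theorem 2** (Evidence-blind coding). *Let $k\ge2$ and $1\le r\le2d-1$. Every problem has a deterministic code $\chi$ with at most $(d+1)^2k^r$ symbols such that*

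$$\Lambda_\chi\succeq\rho_{r,d}\,\Lambda_\phi\quad\text{for every $k$-symbol code }\phi .$$

*If $r\ge d$, it also has a deterministic code $\chi'$ within the same size bound such that $\Gamma_{\chi'}\preceq\gamma_{r,d}\Gamma_\phi$ for every $k$-symbol code $\phi$.*

**Corollary 3** (No reversal against smaller codes). *Every problem has a deterministic $b$-universal code $\chi$ with at most $(2d-1)b+2\log_2(d+1)$ bits. It satisfies $\mathcal B_\chi(Y)\le\mathcal B_\phi(Y)$ for every $b$-bit code $\phi$, every centered task prior with finite covariance, and every task-only experiment $Y$.*

This is Theorem 2 with $r=2d-1$ and $k=2^b$, followed by (2). The conclusion extends to the cost-aware Gaussian frontier of Anonymous (2027, Section 4.1), which is nonincreasing in $u^\top\Lambda_\phi u$. Under common experiments, the same $\chi$ is therefore no worse than any $b$-bit code at any direction, magnitude, horizon, or probe price.

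The proof plays the designer against an adversary who proposes directions $u_i$ and a code for each. The responses executed by those codes can span a space of any dimension, but their targets $Ju_i$ span at most $d$ dimensions. The following inequality exploits this rank bound. Norms and inner products of operators are Hilbert–Schmidt.

**Proposition 4** (Selection against a low-rank target). *Let $F,T$ be linear maps from $\mathbb R^n$ to a real Hilbert space, with $\operatorname{rank}T\le d$. Let $P_S$ project onto the span of the columns of $F$ indexed by $S$. For $1\le r\le2d-1$, some $S$ with $|S|\le r$ satisfies*

$$\|P_ST\|^2\,\|F\|^2\ge\rho_{r,d}\,\langle T,F\rangle^2. \tag{3}$$

*If $r\ge d$, some $S$ with $|S|\le r$ satisfies*

$$\|T-P_ST\|^2\le\gamma_{r,d}\,\|T-F\|^2. \tag{4}$$

Thus $r$ of the adversary's own codes answer its proposal. Minimax produces one mixture of such answers that works against all proposals. A short header identifies the mixture component, and an extreme-point argument removes the randomness. Appendices A and B give the proofs.

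## 4 The Capacity Frontier

Let $\rho^\star_{d,b}(c)$ be the supremum of the retentions that codes of $cdb$ bits can achieve in every problem with $d$ task parameters. Let $\gamma^\star_{d,b}(c)$ be the corresponding infimum of debt ratios, with $\inf\varnothing=\infty$.

**Theorem 5** (Exact asymptotic frontier). *Fix $0<c<2$. As $d\to\infty$, uniformly over integers $b\ge1$,*

$$\boxed{\ \rho^\star_{d,b}(c)\to c-\frac{c^2}4,\qquad \gamma^\star_{d,b}(c)\to\begin{cases}\infty,&c\le1,\\[2pt] \dfrac1{c-1},&1<c<2.\end{cases}\ } \tag{5}$$

*Deterministic codes attain these limits. The converse uses finite history spaces and applies to all randomized codes whose mutual information with $W$ is at most $cdb$ bits. In particular, the worst-case size of a smallest $b$-universal code is $(2+o(1))db$ bits.*

If motion matrices added under concatenation, averaging over a D-optimal mixture of codes would give retention $c-o(1)$ for $c\le1$. The term $c^2/4$ is the exact worst-case loss from overlap. At the dimension count $c=1$, the guarantee is $3/4$ of the value, and no bounded debt ratio is available. At $c=3/2$, the guarantees are $15/16$ and $2$.

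The converse must exclude every encoder, including those that compress several small codes jointly. Our history is a list of independent $b$-bit keys. Each key identifies the safe action coordinate for one response vector, and the other coordinates have large curvature. A controller can then use a vector appreciably only when it is nearly certain of the key, which costs almost $b$ bits. We choose the vectors so that no subset is materially more useful than a random subset. The Marchenko–Pastur equation then yields the same parabola as Theorem 2 (Appendix C).

**Information bottlenecks.** The curves are unchanged if both the benchmark and the universal code are charged by mutual information, provided the matrix inequalities are allowed an arbitrarily small additive error. Appendix B.2 gives achievability, and the converse already covers this case.

### 4.1 Scalar actions halve the price

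The hard problems use many action coordinates. With one coordinate, the dimension count is correct to leading order in $b$.

**Theorem 6** (Scalar actions). *If $m=1$, every problem has a deterministic $b$-universal code with at most*

$$db+d\log_2(2e)+2\log_2(d+1)$$

*bits. For every $d$ and $b$, some problem with $m=1$ requires at least $db$ bits.*

The $2d-1$ selected codes can now be replaced by threshold tests on one vector in $\mathbb R^d$. Most combinations of their symbols then never occur (Appendix B.3).

## 5 Related Work and Discussion

The geometry (1), the value identity (2), and the observation that Loewner dominance excludes ranking reversals are due to Anonymous (2027). That work does not bound the capacity of a dominating code.

Uzan and Weinberger (2024) solve a game between linear representations and scalar linear tasks. Their use of minimax, Carathéodory's theorem, and a header naming the sampled representation anticipates Step 2 of Appendix B.1. Stiles and Wornell (2026) study a rate-limited encoder under a weighted average of task losses. Tang et al. (2026) bound the number of fixed-rate encoders needed for a finite list of log-loss tasks, in terms of information quantities of that list. Harbuzova et al. (2026) show that a quantization codebook can be universal over quadratic metrics at a cost of at most $0.11$ bit per dimension. There the encoder may use the metric, whereas here the encoder is frozen. To our knowledge, no earlier result gives the capacity needed to match all direction-specific codes, or the tradeoff (5).

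For additive information matrices, optimal design (Kiefer and Wolfowitz, 1960) and volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023) give simultaneous guarantees in all directions. The value $\rho_{1,d}=1/d$ is the classical design factor, and $d/(r-d+1)$ appears in the local-search bound of Bhaskara et al. Those arguments do not account for overlap between codes.

Our selection uses volume sampling (Deshpande et al., 2006) and a known formula for its expected projection (see Belhadji et al., 2020), which we rederive. Inequality (4) adapts the symmetric-polynomial estimate of Guruswami and Sinop (2012) to a separate target. The new selection bound is (3). Earlier guarantees for capturing a separate target depend on singular values or leverage-score decay (Altschuler et al., 2016; Ordozgoiti et al., 2022), while the constant in (3) depends only on $r$ and $d$. The removal of randomness follows Lindenstrauss's (1966) proof of Lyapunov's convexity theorem.

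Our codes are obtained by an existence argument, and we do not give an efficient way to learn them. For smooth nonquadratic problems, the results concern the leading quadratic coefficients. The converse uses growing action dimension and ill-conditioned, history-dependent curvature. The frontier under constant curvature, and the best constants at fixed $d$, remain open.

## A SELECTION AGAINST A LOW-RANK TARGET

Write $\rho=\rho_{r,d}$ and $\gamma=\gamma_{r,d}$. Let $e_r$ be the $r$th elementary symmetric polynomial. Write $\lambda_{-j}$ for $\lambda$ with entry $j$ deleted, and $\lambda^U=\prod_{j\in U}\lambda_j$.

### A.1 A symmetric-polynomial inequality

**Lemma 7.** *Let $\lambda\in(0,\infty)^\ell$ with $\ell>r$, and put $t_j=e_r(\lambda_{-j})/e_{r-1}(\lambda_{-j})$. If $w\in[0,1]^\ell$ and $\sum_jw_j\le d$, then*

$$\rho\sum_jw_j(\lambda_j+t_j)\le\sum_j\lambda_j. \tag{6}$$

*If $r\ge d$, then also*

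$$\sum_jw_j(\lambda_j+t_j/\gamma)\le\sum_j\lambda_j. \tag{7}$$

*Proof.* By appending entries that tend to zero, we may assume $\ell\ge d$. Both left sides are linear in $w$ with positive coefficients. It therefore suffices to treat the indicator of a set $A$ of size $d$.

Put $\tau=\sum_{i\notin A}\lambda_i$. For $j\in A$,

$$\tau\,e_{r-1}(\lambda_{-j})\ge\sum_{|U|=r,\ j\notin U}|U\setminus A|\,\lambda^U, \tag{8}$$

because $\lambda^U$ occurs on the left once for each $i\in U\setminus A$. Every set in the sum has $|U\setminus A|\ge r-d+1$. If $r\ge d$, this gives $t_j/\gamma\le\tau/d$, and summing over $A$ proves (7).

For (6), we use the theorem of Marcus and Lopes (1957) that $e_r/e_{r-1}$ is concave on the positive orthant. The function $\sum_{j\in A}t_j$ is thus concave and symmetric in $(\lambda_j)_{j\in A}$. Replacing these entries by their mean cannot decrease the left side of (6), and it preserves the right side. We may therefore assume they are equal. Then

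$$s=\lambda_j+t_j=\frac{e_r(\lambda)}{e_{r-1}(\lambda_{-j})}$$

is the same for all $j\in A$.

Draw an $r$-set $U$ with probability $\lambda^U/e_r(\lambda)$, and let $X=|U\cap A|$. For $j\in A$, the definition of $s$ and (8) give

$$\lambda_j/s=\mathbb P(j\in U),\qquad \tau/s\ge\mathbb E\big[(r-X)\mathbf 1\{j\notin U\}\big].$$

Add the first relation to $1/d$ times the second, and sum over $j\in A$:

$$\frac1s\sum_i\lambda_i\ge\mathbb E\Big[X+\frac{(d-X)(r-X)}d\Big]=r-\frac{\mathbb E[X(r-X)]}d\ge r-\frac{\lfloor r^2/4\rfloor}d=d\rho .$$

Since $\sum_{j\in A}(\lambda_j+t_j)=ds$, this is (6). □

### A.2 Proof of Proposition 4

If $\operatorname{rank}F\le r$, choose $S$ with $P_SF=F$. Then $|\langle T,F\rangle|\le\|P_ST\|\|F\|$ and $\|T-P_ST\|\le\|T-F\|$. These suffice because $\rho\le1\le\gamma$.

Otherwise take a singular value decomposition $F=\sum_{j=1}^\ell\sqrt{\lambda_j}\,\xi_jv_j^\top$ with $\ell>r$ and all $\lambda_j>0$. Draw an $r$-set $S$ with probability $\det(F_S^*F_S)/e_r(\lambda)$. For any vector $x$, the matrix determinant lemma gives

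$$\det\big(F_S^*(I+xx^*)F_S\big)=\det(F_S^*F_S)\,(1+\|P_Sx\|^2).$$

Both sides vanish if the selected columns are dependent. Summing the left side over $S$ gives the sum of the principal $r$-minors of $F^*F+(F^*x)(F^*x)^\top$. This sum is invariant under orthogonal conjugation. In an eigenbasis of $F^*F$ it equals $e_r(\lambda)+\sum_j\lambda_je_{r-1}(\lambda_{-j})\langle x,\xi_j\rangle^2$. Hence

$$\mathbb E\|P_Sx\|^2=\sum_jp_j\langle x,\xi_j\rangle^2,\qquad p_j=\frac{\lambda_j}{\lambda_j+t_j}.$$

Let $\Pi$ project onto the row space of $T$, and put $z_j=\|T^*\xi_j\|$ and $w_j=\|\Pi v_j\|^2$. Then $0\le w_j\le1$ and $\sum_jw_j\le d$. Moreover,

$$\mathbb E\|P_ST\|^2=\sum_jp_jz_j^2,\qquad \|T\|^2\ge\sum_jz_j^2,\qquad |\langle T,F\rangle|\le\sum_j\sqrt{\lambda_jw_j}\,z_j. \tag{9}$$

Cauchy–Schwarz and (6) give

$$\rho\langle T,F\rangle^2\le\Big(\sum_jp_jz_j^2\Big)\,\rho\sum_jw_j(\lambda_j+t_j)\le\mathbb E\|P_ST\|^2\,\|F\|^2 .$$

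Some $S$ therefore satisfies (3).

For (4), use (9) and $\gamma\ge1$, and then minimize over each $z_j$:

$$\begin{aligned}\gamma\|T-F\|^2-\mathbb E\|T-P_ST\|^2
&\ge\gamma\sum_j\lambda_j+\sum_j\Big[(\gamma-1+p_j)z_j^2-2\gamma\sqrt{\lambda_jw_j}\,z_j\Big]\\
&\ge\gamma\Big[\sum_j\lambda_j-\sum_jw_j\frac{\gamma\lambda_j}{\gamma-1+p_j}\Big].\end{aligned}$$

Since $\lambda_j(1-p_j)=p_jt_j$ and $\gamma-1+p_j\ge\gamma p_j$,

$$\frac{\gamma\lambda_j}{\gamma-1+p_j}=\lambda_j+\frac{p_jt_j}{\gamma-1+p_j}\le\lambda_j+\frac{t_j}\gamma .$$

The last bracket is nonnegative by (7), so some $S$ satisfies (4). □

## B CONSTRUCTION OF THE CODE

### B.1 Proof of Theorem 2

Set $B_\phi=\rho\Lambda_\phi$ for the first assertion and $B_\phi=\Omega-\gamma\Gamma_\phi$ for the second. In both cases we need $\Lambda_\chi\succeq B_\phi$ for all $k$-symbol codes $\phi$. Put $N=k^r$ and $D=d(d+1)/2$.

**Step 1: answer one finite proposal.** Given vectors $u_1,\dots,u_n$ and $k$-symbol codes $\phi_1,\dots,\phi_n$, we claim that some $N$-symbol code $\chi$ satisfies

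$$\sum_iu_i^\top(\Lambda_\chi-B_{\phi_i})u_i\ge0. \tag{10}$$

Draw the $n$ symbols independently given $W$. In the Hilbert space of actions on this joint probability space, let $T$ have columns $Ju_i$ and let $F$ have columns $L_{\phi_i}u_i$. Then $\operatorname{rank}T\le d$, and (1) gives

$$\langle T,F\rangle=\|F\|^2=\sum_iu_i^\top\Lambda_{\phi_i}u_i,\qquad \|T-F\|^2=\sum_iu_i^\top\Gamma_{\phi_i}u_i .$$

Choose $S$ from the appropriate part of Proposition 4, and let $\chi$ concatenate the symbols indexed by $S$. It can execute every linear combination of the selected columns. Therefore

$$\sum_iu_i^\top\Lambda_\chi u_i\ge\|P_ST\|^2,\qquad \sum_iu_i^\top\Gamma_\chi u_i\le\|T-P_ST\|^2 .$$

Now (10) follows from (3) or (4). For the first assertion, the case $F=0$ is trivial.

**Step 2: answer all proposals with one mixture.** Identify an $N$-symbol code with its kernel $p=(p_z(W))_{z\le N}$. These kernels form a convex, weak-$*$ compact subset of $(L^\infty)^N$. The motion matrix is

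$$\Lambda(p)=\tfrac12\sum_g\mathbb E[gHJ]^\top\,\mathbb E[gH]^{-1}\,\mathbb E[gHJ],$$

where $g$ runs over the finitely many functions $p_z\mathbf 1\{C_0=x\}$, and a term is zero when $g=0$ almost surely. Each term is weak-$*$ continuous where $\mathbb Eg>0$. It is also continuous at $g=0$, because it lies between $0$ and $\mathbb E[gJ^\top HJ]$. The motion matrices of $N$-symbol codes thus form a compact set, whose convex hull $\mathcal K$ is compact as well.

Apply (10) to the vectors $\sqrt{\pi_i}\,u_i$ for any probability vector $\pi$. The minimax theorem gives $\Lambda\in\mathcal K$ with $u_i^\top(\Lambda-B_{\phi_i})u_i\ge0$ for every $i$. Hence the closed sets

$$\{\Lambda\in\mathcal K:u^\top(\Lambda-B_\phi)u\ge0\},$$

indexed by all pairs $(u,\phi)$, have the finite intersection property. Some $\bar\Lambda\in\mathcal K$ therefore dominates every $B_\phi$.

By Carathéodory's theorem, $\bar\Lambda$ is a convex combination of the motion matrices of $D+1$ codes. Draw one of these codes independently of $W$, and output its index together with its symbol. This randomized code has at most $(D+1)N$ symbols and motion matrix $\bar\Lambda$.

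**Step 3: remove the randomness.** Let $L(C_0,z)$ be the optimal response of that code, set to zero on null cells. Define the integrable positive-semidefinite matrices

$$E_z(W)=\tfrac12\big(J-L(C_0,z)\big)^\top H\big(J-L(C_0,z)\big).$$

Consider the kernels $p$ on the same alphabet with $\sum_z\mathbb E[p_zE_z]=\Omega-\bar\Lambda$. They form a nonempty compact convex set, which has an extreme point $p$ by the Krein–Milman theorem. Let $G$ be the event that at least two coordinates of $p(W)$ are positive.

Suppose $G$ contains $D+1$ disjoint events of positive probability. Shrink each event so that two fixed coordinates of $p$ are bounded away from zero on it. Transferring mass between these coordinates gives $D+1$ linearly independent perturbations. The matrix equation imposes only $D$ scalar constraints, so some nonzero combination of the perturbations preserves it. Small multiples of either sign are feasible, which contradicts extremality.

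Up to a null set, $G$ is therefore a union of at most $D$ atoms of the history law. On each atom $J$ is almost surely constant. Give each atom a new symbol and execute its response exactly. Off $G$, use the deterministic symbol prescribed by $p$ and the response $L$. The resulting loss matrix is at most $\Omega-\bar\Lambda$, and the optimal response does no worse in any direction.

This deterministic code has $\Lambda_\chi\succeq\bar\Lambda$. It has at most $(D+1)N+D\le(d+1)^2N$ symbols. □

### B.2 Information budgets

Charge a code the conditional mutual information $\mathcal I(W;Z\mid C_0)$. Concatenating conditionally independent symbols costs at most the sum of their charges, and an indexed mixture costs their average. Step 1 therefore applies with budgets $b$ and $rb$, and the motion matrices of codes with charge at most $rb$ form a bounded convex set. Use its closure as $\mathcal K$ in Step 2. For every $\varepsilon>0$ this gives a code of charge at most $rb$ with $\Lambda_\chi\succeq B_\phi-\varepsilon I$ for all $\phi$ of charge at most $b$.

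### B.3 Proof of Theorem 6

Take $k=2^b$ and $r=2d-1$. Before applying Step 1, replace $\phi_i$ by the code that reports which of the $k$ numbers $L_{\phi_i}(C_0,z)u_i$ is nearest to $Ju_i$, breaking ties downward. Since $H$ is a positive scalar, this cannot increase the debt in direction $u_i$. So (10) for the new codes implies (10) for the old ones.

For each value of $C_0$, a concatenation of $r$ new codes is determined by fewer than $2dk$ half-space tests on $J^\top\in\mathbb R^d$. The standard count of cells in a hyperplane arrangement bounds the number of outcomes by

$$\sum_{j=0}^d\binom{2dk}j\le(2ek)^d .$$

Relabel the outcomes separately for each value of $C_0$. Steps 2 and 3 now apply with $N=\lfloor(2ek)^d\rfloor$, which proves the upper bound.

For the lower bound, let $C_0$ be constant, $H=1$, and $J^\top$ be uniform on $\{1,\dots,k\}^d$. The $j$th coordinate is a $b$-bit code with zero debt along axis $j$. A universal code must have zero debt along every axis. It therefore determines $J$ and has at least $k^d$ symbols. □

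## C THE MATCHING CONVERSE

Fix $\nu>0$. For $x_1,\dots,x_n\in\mathbb R^d$ and $S\subseteq[n]$, define

$$M_S=\nu\Big(\nu I+\sum_{i\in S}x_ix_i^\top\Big)^{-1}.$$

### C.1 Curvature reduces coding to selection

**Lemma 8** (Keyed responses). *For any $x_1,\dots,x_n$, integer $b\ge1$, and $\eta\in(0,1)$, there is a problem with a finite history space and constant nominal code such that:*

*(i) $\Omega=I-M_{[n]}$, and there are $b$-bit codes $\phi_i$ with $\Lambda_{\phi_i}\succeq I-M_{\{i\}}$;*

*(ii) every code $\chi$, with output $C$, admits a random set $S\subseteq[n]$ with*

$$(1-\eta)\,b\,\mathbb E|S|\le\mathcal I(W;C),\qquad I-\Lambda_\chi\succeq(1-\eta)\,\mathbb EM_S .$$

*Proof.* Let $k=2^b$ and let $W=(W_1,\dots,W_n)$ be uniform on $[k]^n$. Let $y_i=(x_i,\sqrt\nu\,\mathbf e_i)\in\mathbb R^{d+n}$, where $\mathbf e_i$ is the $i$th standard basis vector of $\mathbb R^n$. For $a\in\mathbb R^{n\times k}$, set

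$$-Q_\delta(W,a)=\Big\|(\delta,0)-\sum_ia_{i,W_i}y_i\Big\|^2+K\sum_i\sum_{s\ne W_i}a_{i,s}^2, \tag{11}$$

with $K>0$ chosen below. The $y_i$ are linearly independent, so the curvature is positive definite. Completing the square gives a problem as in Section 2, with $a_0=0$.

The nominal action has loss $\|\delta\|^2$. The least expected loss available to a code $\chi$ is therefore $\delta^\top(I-\Lambda_\chi)\delta$. The ridge-regression identity gives

$$\operatorname{dist}\big((\delta,0),\operatorname{span}\{y_i:i\in S\}\big)^2=\delta^\top M_S\delta .$$

Knowing $W_i$ makes every multiple of $y_i$ available without penalty. This proves (i), with $\phi_i$ reporting $W_i$.

For (ii), let $h$ be binary entropy and choose $\varepsilon\in(0,\frac12)$ with $h(\varepsilon)+\varepsilon\le\eta$. Define

$$S=\Big\{i:\max_s\mathbb P(W_i=s\mid C)\ge1-\varepsilon\Big\}.$$

By Fano's inequality, the posterior entropy of $W_i$ is at most $h(\varepsilon)+\varepsilon b\le\eta b$ when $i\in S$. Since the keys are independent,

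$$\mathcal I(W;C)\ge\sum_i\mathcal I(W_i;C)\ge(1-\eta)\,b\,\mathbb E|S| .$$

Now condition on $C$ and fix an action $a$. Put

$$\alpha^2=\sum_{i\notin S}\sum_sa_{i,s}^2,\qquad \beta^2=\sum_i\|y_i\|^2,\qquad \Delta^2=\delta^\top M_S\delta .$$

The terms with $i\notin S$ contribute a vector of norm at most $\alpha\beta$ to the first sum in (11), so the first term is at least $(\Delta-\alpha\beta)_+^2$. For $i\notin S$, every $s$ has $\mathbb P(W_i\ne s\mid C)>\varepsilon$, so the expected second term is at least $K\varepsilon\alpha^2$. The conditional loss is thus at least

$$\Delta^2-2\alpha\beta\Delta+K\varepsilon\alpha^2\ge\Big(1-\frac{\beta^2}{K\varepsilon}\Big)\Delta^2 .$$

Take $K=\beta^2/(\varepsilon\eta)$ and average over $C$. The set $S$ does not depend on $\delta$, so the matrix inequality follows. □

### C.2 A list with no unusually useful subset

For $z\ge0$, let $\kappa(z)\in(0,1]$ solve

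$$z=(1-\kappa)\,(1+\nu/\kappa). \tag{12}$$

This is the equation of Marchenko and Pastur (1967). Its right side is convex and strictly decreasing in $\kappa$, so $\kappa(z)$ is continuous, convex, and decreasing.

**Lemma 9.** *Fix $\nu>0$ and let $n=d^2$. There are numbers $\varepsilon_d\to0$ and, for all large $d$, vectors $x_1,\dots,x_n\in\mathbb R^d$ such that*

$$\max_i\big|\|x_i\|^2-1\big|\le\varepsilon_d,\qquad \Big\|\frac dn\sum_ix_ix_i^\top-I\Big\|_{\rm op}\le\varepsilon_d, \tag{13}$$

*and, for every $S\subseteq[n]$,*

$$\frac1d\operatorname{tr}M_S\ge\kappa\Big(\frac{|S|+1}d\Big)-\varepsilon_d\Big(1+\frac{|S|}d\Big). \tag{14}$$

*Proof.* Draw the $x_i$ independently from $N(0,I/d)$. We use two standard facts (Vershynin, 2012). An $L$-Lipschitz function of a standard Gaussian vector falls $t$ below its mean with probability at most $e^{-t^2/(2L^2)}$. Also, the singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.

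Apply the second fact with $t=3\sqrt{\ln d}$ to each vector $\sqrt d\,x_i$ and to the $n\times d$ matrix they form. This gives (13), with error $O(\sqrt{\ln d/d})$, with probability tending to one.

Let $\mu_s$ be the mean of $d^{-1}\operatorname{tr}M_S$ for a set of $s$ independent vectors. The Sherman–Morrison formula gives

$$d-\operatorname{tr}M_S=\sum_{i\in S}\frac{x_i^\top M_{S\setminus i}\,x_i}{\nu+x_i^\top M_{S\setminus i}\,x_i}.$$

Apply it to $s+1$ vectors and use Jensen's inequality:

$$1-\mu_s\le1-\mu_{s+1}\le\frac{s+1}d\cdot\frac{\mu_s}{\nu+\mu_s}.$$

By (12), $\mu_s\ge\kappa((s+1)/d)$.

Let $X$ have columns $(x_i)_{i\in S}$. The gradient of $d^{-1}\operatorname{tr}M_S$ with respect to $X$ is $-(2\nu/d)(\nu I+XX^\top)^{-2}X$. It has rank at most $d$ and singular values at most $1/(d\sqrt\nu)$. As a function of the standard Gaussian matrix $\sqrt d\,X$, the normalized trace is therefore $1/(d\sqrt\nu)$-Lipschitz.

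Choose $\varepsilon_d\to0$ large enough for (13) and with $\varepsilon_d^2\ge6\ln d/(\nu d)$. A fixed set of size $s$ then violates (14) with probability at most $d^{-3(d+s)}$. There are at most $d^{2s}$ such sets, so the total failure probability is at most $2d^{-3d}$. □

### C.3 Proof of Theorem 5

*Achievability.* Take $r=\lfloor cd-2\log_2(d+1)\rfloor$ in Theorem 2. Since $b\ge1$, the codes have at most $cdb$ bits. We have $\rho_{r,d}\to c-c^2/4$, and $\gamma_{r,d}\to1/(c-1)$ when $c>1$.

*The hard problem.* Fix $\nu>0$, and apply Lemma 8 with $\eta=1/d$ to the vectors of Lemma 9. Every $o(1)$ below depends only on $d$, $c$, and $\nu$.

Let $\chi$ satisfy $\mathcal I(W;C)\le cdb$, as every $cdb$-bit code does. Its random set has $\mathbb E|S|\le(c+o(1))d$. The right side of (14) is convex and decreasing in $|S|$, so Jensen's inequality and Lemma 8(ii) give

$$\frac1d\operatorname{tr}(I-\Lambda_\chi)\ge\kappa(c)-o(1).$$

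By (13), $\|M_{[n]}\|_{\rm op}=o(1)$, so $\Omega=I-o(1)$. Also by (13), $n^{-1}\sum_ix_i^\top Bx_i=d^{-1}\operatorname{tr}B+o(1)$ uniformly over $0\preceq B\preceq I$. Hence

$$\frac1n\sum_ix_i^\top\Lambda_\chi x_i\le1-\kappa(c)+o(1),\qquad \frac1n\sum_ix_i^\top\Gamma_\chi x_i\ge\kappa(c)-o(1). \tag{15}$$

For the small codes, Lemma 8(i) gives, uniformly in $i$,

$$x_i^\top\Lambda_{\phi_i}x_i\ge\frac{\|x_i\|^4}{\nu+\|x_i\|^2}=\frac1{1+\nu}+o(1),\qquad x_i^\top\Gamma_{\phi_i}x_i\le x_i^\top M_{\{i\}}x_i\le\nu. \tag{16}$$

*Retention.* Suppose $\chi$ has retention $\rho\ge0$. Test it against $\phi_i$ in direction $x_i$ and average over $i$. By (15) and (16),

$$\rho\le(1+\nu)(1-\kappa(c))+o(1).$$

Choose $\nu=1-c/2$. Equation (12) then has the solution $\kappa(c)=\nu$, and the bound becomes $1-\nu^2+o(1)=c-c^2/4+o(1)$.

*Debt.* The same test shows that any debt ratio of $\chi$ is at least $\kappa(c)/\nu-o(1)$. Write $\kappa=\kappa(c)$ and rearrange (12) as

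$$\kappa\,(c-1+\kappa)=\nu(1-\kappa).$$

For $c\ge1$ this gives $\kappa^2\le\nu$ and $\kappa/\nu=(1-\kappa)/(c-1+\kappa)$. Let $d\to\infty$ and then $\nu\downarrow0$. The lower bound tends to $1/(c-1)$ for $c>1$ and to infinity for $c=1$. Monotonicity in capacity covers $c<1$.

This proves (5). Since $c-c^2/4<1$ for every $c<2$, universality requires $(2-o(1))db$ bits in the worst case. Corollary 3 supplies the matching upper bound. □
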